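# Time-Varying Soft Labels Distill Any Two-Layer ReLU Network, up to Scale, from $d+2$ Generic Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear teacher in $\mathbb R^d$ can be distilled from $d$ examples. We show that two more examples suffice for every two-layer ReLU teacher, if the soft labels may change during training. Given a target with $M$ neurons and $d+2$ nearly orthogonal inputs in general position, we construct one table of soft labels without seeing the student's weights or width. A two-layer ReLU student of width $m\le e^{cd}$ is trained on this table by full-batch gradient descent, from small Gaussian weights and zero biases and readout. With high probability, it matches a positive multiple of the target uniformly on the unit ball, with normalized error $\varepsilon+\tilde O(m^{-1/2})$. For random inputs and a fixed learning rate, training takes $O(M)+\mathrm{poly}(d)\log(M/\varepsilon)$ steps, and each label needs logarithmically many bits. The sample size is optimal to within two examples. In contrast, a fixed teacher with $B$-bit labels needs $\Omega(dM/B)$ examples when $M\le 2^{cd}$ and training takes polynomial time.

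## 1. Introduction

In knowledge distillation (KD) [9], a student learns from the probabilities that a teacher assigns to the training inputs. A basic question is how many examples this supervision can save.

For linear students the answer is governed by the span of the inputs. Phuong and Lampert [18] recover a linear teacher from $d$ spanning examples. A recent analysis [1] treats mixed hard and soft labels on a Gaussian mixture with means $\pm\mu$ and $n\ll d$ examples. It finds that the Bayes teacher improves the exponent of the risk bound by a factor of at most about $1+1/\|\mu\|^2$.

For students that learn features, the available results (1) use a number of examples that grows with the target's complexity or the desired accuracy [8, 10, 17], (2) let the teacher read the student's weights [15], or (3) describe reachable parameters without bounding the training time [14, 21]. Section A discusses them further.

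**Contribution.** We keep the loss and optimizer of [1] and let the soft labels vary with time, as in progressive distillation. For two-layer ReLU students with the initialization of Assumption 2, we determine the number of examples needed to teach every two-layer ReLU target up to scale. It lies between $d$ and $d+2$, whatever the size of the target.

The labels are fixed before the student is initialized, and the number of steps is polynomial. The proof shows that a label table can make every student neuron run the same short program. This program uses one random coordinate of the neuron as an address, erases the other coordinates, and overwrites them with the target neuron stored at that address.

## 2. Problem setup

Write $\bar x=(x,1)\in\mathbb R^{d+1}$. The *student* is

$$f(x)=\sum_{j=1}^m a_j\,(v_j\cdot\bar x)_+,\qquad v_j=(w_j,b_j)\in\mathbb R^d\times\mathbb R,$$

and its *zero-one risk* is $\mathcal R(f)=\Pr[yf(x)\le0]$. The *target* belongs to

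$$\mathcal G_M=\Big\{g(x)=\sum_{k=1}^M\alpha_k(\omega_k\cdot\bar x)_+\ :\ \|\omega_k\|=1,\ \sum_k|\alpha_k|\le1\Big\}.$$

Every two-layer ReLU network with $M$ neurons is a positive multiple of such a function.

There are $n=d+2$ inputs $x_0,\dots,x_{d+1}$, with arbitrary hard labels $y_i\in\{\pm1\}$. At step $t$ the teacher supplies soft labels $p_i(t)\in(0,1)$. Let $\sigma$ be the sigmoid and $\ell_q(u)=-q\log\sigma(u)-(1-q)\log(1-\sigma(u))$. The KD risk of [1], with distillation weight $\lambda$, is

$$\widehat{\mathcal L}_t=\frac1n\sum_i\ell_{q_i(t)}(f(x_i)),\qquad q_i(t)=(1-\lambda)\frac{1+y_i}2+\lambda p_i(t).\tag{1}$$

All parameters follow full-batch gradient descent (GD) with learning rate $\eta\in(0,1]$. The derivative of the ReLU at zero is taken to be zero.

We fix $\lambda\in(1/2,1]$, so the teacher can produce any mixed label in $(1-\lambda,\lambda)$ whatever $y_i$ is. A *schedule* is a table $(q_i(t))$ of such labels, chosen independently of the initialization.

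**Assumption 1 (Generic inputs)** *The inputs are unit vectors with $|x_i\cdot x_l|\le1/2$ for $i\ne l$, and the matrix of all inputs has operator norm at most $K$. The square matrices with rows $x_1,\dots,x_d$ and with rows $\bar x_1,\dots,\bar x_{d+1}$ have smallest singular value at least $\gamma\in(0,1]$.*

This holds with probability $1-o(1)$, with constant $K$ and $\gamma=d^{-5}$, for uniform points on the sphere. The same is true for normalized samples from the mixture of [1] with bounded $\|\mu\|$ (Section B.5).

**Assumption 2 (Initialization)** *Initially $a_j=b_j=0$, and the $w_j\sim\mathcal N(0,\beta^2I_d)$ are independent.*

**Notation.** The constants $c,C>0$, and those in $O(\cdot)$ and $\asymp$, depend only on $K$. We assume that $d$ exceeds such a constant. For an accuracy $\varepsilon\in(0,1/2)$, set

$$h=\frac{\eta\gamma(\lambda-1/2)}{2n},\qquad P=\frac{dM}{\varepsilon h}.$$

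Let $e_1=\bar x_1/\sqrt2$ and $J=\{1,\dots,\lfloor d/2\rfloor\}$. Fix a unit vector $\nu\in\mathbb R^d$ orthogonal to $x_0$ and to all $x_i$ with $i\in J$.

## 3. Main results

We first describe what a schedule can do to one neuron, then derive the risk bound and the lower bounds. Proofs are in Section B.

### 3.1. Programming a neuron

Define the *controls* $u_i=\frac\eta n\big(q_i-\sigma(f(x_i))\big)$. One GD step applies the same map to every neuron:

$$(a,v)\mapsto\Big(a+\sum_iu_i(v\cdot\bar x_i)_+,\ \ v+a\sum_iu_i\mathbf 1[v\cdot\bar x_i>0]\,\bar x_i\Big).\tag{2}$$

While the student's outputs are small, the labels essentially determine the controls. A *program* is a sequence of controls with $|u_i|\le h/\gamma$. Its labels $q_i=1/2+nu_i/\eta$ lie within $(\lambda-1/2)/2$ of $1/2$.

**Lemma 3** *Suppose Assumption 1 holds. For $k\le N\le5M$, take signs $\varsigma_k$, unit vectors $\omega_k$ with $e_1\cdot\omega_k\ge\varepsilon/2$, and closed intervals $I_k\subset[-1/2,1/2]$ at mutual distance at least $P^{-3}$. There are a program of length $O(M+dh^{-2}\log P)$ and a number $\kappa_0>0$ with the following property.*

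*Start from any neuron $(a,w,b)$ with $b>0$, $|a|\le2b$ and $\|w\|\le b/2$, and call $s=\nu\cdot w/b$ its address. Run (2) with any controls within $P^{-C}$ of the program. Then the neuron's norm never exceeds $Cb$, and its final output is $\kappa_0b^2\psi(x)$, where on the unit ball*

$$|\psi|\le C/\varepsilon\ \text{ for every }s,\qquad|\psi(x)-\varsigma_k(\omega_k\cdot\bar x)_+|\le C\varepsilon\ \text{ if }s\in I_k.$$

**Remark.** The finite step size is essential to our construction. Gradient flow conserves $\|v\|^2-a^2$. Two opposite GD steps instead shrink $a$ and one chosen coordinate of $v$. This lets the teacher erase an initialization it has never seen.

### 3.2. Risk bound

We choose the intervals so that each student neuron becomes an independent sample from the target's neurons.

**Theorem 4** *Suppose Assumptions 1 and 2 hold. For every $g\in\mathcal G_M$ and $\varepsilon\in(0,1/2)$, there is a schedule of length*

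$$T\le C\big(M+dh^{-2}\log P\big),$$

*whose mixed labels have $O(\log P)$ bits, with the following property. For every width $m$ and every $0<\beta\le(mP)^{-C}$, there is a deterministic $\kappa>0$, proportional to $m\beta^2$, such that the trained student satisfies*

$$\sup_{\|x\|\le1}\Big|\frac{f(x)}\kappa-g(x)\Big|\le\varepsilon_m:=\varepsilon+C\sqrt{\frac{\log(1/\varepsilon)}m}\tag{3}$$

*with probability at least $1-\varepsilon-me^{-cd}$. On this event, for every test distribution with inputs in the unit ball,*

$$\mathcal R(f)\le\Pr[\,y\,g(x)\le\varepsilon_m\,].$$

The student may be much narrower than the target. The error in (3) has the dimension-free rate of random subsampling of neurons [4].

**Remark.** Small initialization can be traded for temperature. Replace $\ell_q(f)$ in (1) by $\tau\ell_q(f/\tau)$. Since (2) is positively homogeneous, the new trajectory is $\sqrt\tau$ times the original trajectory from scale $\beta/\sqrt\tau$. Every $\beta$ is therefore allowed once $\tau$ is large enough, including the value that gives $\kappa=1$.

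### 3.3. Schedules vs. fixed teachers: how many examples are needed?

The first lower bound holds for any number of training inputs and any student whose first layer is fully connected. We require only that the weights of this layer start as i.i.d. centered Gaussians, independent of the other parameters. Let $\Pi$ be the orthogonal projector onto the span of the inputs.

**Proposition 5** *For every such student and every schedule, the following hold.*

*(a) If there are fewer than $d$ inputs, let $\omega$ be a unit vector orthogonal to them. The student has the sign of $g(x)=\omega\cdot x/2\in\mathcal G_2$ at both points $\pm\omega$ with probability at most $1/2$.*

*(b) For test data $x=y\mu+\mathcal N(0,I_d)$ with uniform $y$, we have $\mathbb E\,\mathcal R(f)\ge\Phi(-\|\Pi\mu\|)$, where $\Phi$ is the standard Gaussian CDF.*

The second lower bound counts bits. A *fixed teacher* uses the same labels at every step and chooses when to stop.

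**Proposition 6** *Let $2\le M\le2^{cd}$. Fix any $n$ inputs, a student with its hyperparameters, and a set of $2^B$ allowed labels. Suppose that every $g\in\mathcal G_M$ can be taught in at most $T$ steps, up to positive scale and with uniform error below $1/(8M)$, with probability above $1/2$. Then $BnT\ge c\,dM$. If the teacher is fixed, then $Bn+\log_2(T+1)\ge c\,dM$.*

**Implication.** With the Bayes teacher and $\lambda=1$, the linear student of [1] is $2\Pi\mu$, whose risk is $\Phi(-\|\Pi\mu\|)$. By Proposition 5(b), neither depth nor a schedule improves on it for the students above. The modest gain found there is thus a limit imposed by the span.

Theorem 4 shows that two examples beyond dimension $d$ remove this limit for the whole two-layer class. At the precision used in the theorem, a fixed teacher needs about $M$ times more examples, up to logarithms. When $M\ge dh^{-2}$, in the range of Proposition 6, the length of our schedule is also optimal up to logarithms.

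## 4. Conclusion

With time-varying soft labels, the number of examples needed to distill a two-layer ReLU network, up to scale and under Assumptions 1 and 2, is set by the input dimension. The size of the target determines the training time and the label precision. The teacher needs no access to the student's weights.

**Limitation.** The schedule is designed, and we make no claim about checkpoints of an ordinary training run. The proof covers two-layer students, full-batch GD, $\lambda>1/2$, and widths below $e^{cd}$. It needs small initialization or high temperature. The additive term in $T$ is a large polynomial in $d$ and grows as $\eta^{-2}$, so the result does not extend to gradient flow.

## Appendix A. Related Work

**Sample complexity of distillation.** Theorem 4 is a nonlinear counterpart of the recovery theorem in [18]. Kernel analyses [8, 10] give errors that decay with the number of examples. Panigrahi et al. [17] prove that intermediate checkpoints help a student learn sparse parities. Soft labels can also convey information unrelated to the labeled inputs [5, 7]. Dataset distillation [19] optimizes the inputs, whereas ours are given and do not depend on the target.

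**Teaching as control.** The closest protocol is label synthesis teaching [15]. Its convergence guarantees concern a teacher that reads the current weights, under convexity assumptions on the loss. Li et al. [14] study the parameters reachable under time-dependent losses through Lie brackets. Zhao et al. [21] compute the Lie rank for analytic two-layer networks when all inputs are available. Rank conditions do not bound training time, and the controls they provide depend on the starting point. Abbe and Sandon [2] make gradient methods emulate algorithms by designing the network and its initialization.

**Borrowed ideas.** Steering many systems with one signal by commutators is the method of ensemble control [3, 13]. Finite steps are known to break conservation laws [11], and fluctuating labels are known to regularize [6]. The last step of Theorem 4 is Maurey's sampling argument, as used in [4]. Proposition 5 applies the invariance argument of [16, 20], and Proposition 6 is a standard packing argument. The new ingredient is the program of Lemma 3.

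## Appendix B. Deferred Proofs

### B.1. Three instructions

Set

$$e_0=\bar x_0/\sqrt2,\qquad e_*=(-x_0,1)/\sqrt2,\qquad\iota=(0,1)=(e_0+e_*)/\sqrt2.$$

The vectors $e_0,e_*$ are orthonormal. Let $V_\perp$ be their orthogonal complement, and identify $\nu$ with $(\nu,0)\in V_\perp$. Assumption 1 gives

$$\min\{e_*\cdot\bar x_i,\ e_0\cdot\bar x_i,\ e_1\cdot\bar x_i\}\ge\frac1{2\sqrt2}\qquad(1\le i\le d+1).\tag{4}$$

We use two kinds of steps, with *amplitudes* $\|\xi\|\le h$ and $|u|\le h$:

$$\mathsf L(\xi):(a,v)\mapsto(a+\xi\cdot v,\ v+a\xi),$$

$$\mathsf N(u):(a,v)\mapsto\big(a+u(e_0\cdot v)_+,\ v+\chi ua\,e_0\big).$$

For $\mathsf L(\xi)$, take $u_0=0$ and solve $\sum_{i\ge1}u_i\bar x_i=\xi$, which gives $|u_i|\le h/\gamma$. The map (2) equals $\mathsf L(\xi)$ whenever $v\cdot\bar x_i>0$ for all $i$ with $u_i\ne0$. If $\xi$ is parallel to $e_1$, only input 1 is used.

For $\mathsf N(u)$, take $u_0=u/\sqrt2$ and all other controls zero. Then (2) equals $\mathsf N(u)$ with $\chi=\mathbf 1[e_0\cdot v>0]$.

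Here we treat both steps as formal maps and allow an arbitrary $\chi\in\{0,1\}$ at each occurrence. Section B.2 checks the activation conditions. We put $\delta=P^{-C_1}$ for a large constant $C_1$. The notation $O_P(x)$ means a quantity bounded by $P^Cx$, with $C$ independent of $C_1$.

**Damping.** For a unit vector $\xi$ and $0\le\varrho\le h$, the pair $\mathsf L(\varrho\xi),\mathsf L(-\varrho\xi)$ multiplies both $a$ and $\xi\cdot v$ by $1-\varrho^2$. It fixes the rest of $v$. Repeating it gives any exact factor $\theta\in(0,1)$ in $O(1+h^{-2}\log(1/\theta))$ steps. We call this $\mathsf D(\xi,\theta)$.

**Lemma 7 (Turning)** *Let $\xi,\xi'$ be unit vectors at angle $\vartheta\in(0,\pi/2]$. There are $O(h^{-2})$ steps $\mathsf L$, with arguments in the plane of $\xi,\xi'$, whose product is*

$$(a,v)\mapsto(\alpha a,\ Rv+a\ell),\qquad R\xi=\rho\,\xi',\qquad c\le\alpha,\rho\le1.$$

*On $\mathbb R\times\mathrm{span}(\xi,\xi')$, each partial product is within $O(h)$ of $\mathrm{diag}(e^{-2t},e^{-t}\mathrm{Rot}_t)$ for some $t\in[0,\vartheta+O(h)]$. Here $\mathrm{Rot}_t$ rotates $\xi$ toward $\xi'$, and $\vartheta$ is assumed to be at least $1/2$.*

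**Proof** Complete $\xi$ to an orthonormal basis $\xi,\zeta$ of the plane, with $\zeta\cdot\xi'>0$. Multiplying the $3\times3$ matrices shows that the cycle $\mathsf L(\varrho\xi),\mathsf L(\varrho\zeta),\mathsf L(-\varrho\xi),\mathsf L(-\varrho\zeta)$ equals

$$I+\varrho^2S+O(\varrho^3),\qquad S=\mathrm{diag}\big(-2,\ \zeta\xi^\top-\xi\zeta^\top-I_2\big).$$

Take $\varrho=ch$. For $t\in[0,2]$, run $\lfloor t/\varrho^2\rfloor$ cycles, followed by one whose squared amplitude is the remainder $t-\varrho^2\lfloor t/\varrho^2\rfloor$. The product is continuous in $t$ and equals $e^{tS}+O(\varrho)$.

Write this product as $(a,v)\mapsto(\alpha_0a+\ell_0\cdot v,\ R_0v+a\ell_1)$, where $\ell_0=O(\varrho)$. Append $\mathsf L(-R_0^{-\top}\ell_0)$, whose amplitude is at most $h$ if $c$ is small. This removes the dependence of the new $a$ on $v$ exactly.

The corrected product is still continuous in $t$ and equal to $e^{tS}+O(\varrho)$. It turns $\xi$ through an angle $t+O(\varrho)$. The intermediate value theorem gives a $t=\vartheta+O(\varrho)$ at which this angle is $\vartheta$. ∎

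**Lemma 8 (Writing)** *Let*

$$H(s)=\sum_{l=1}^L\xi_l(s-\theta_l)_+,\qquad A(s)=\sum_{l=1}^L\alpha_l(s-\theta_l)_+,$$

*with $\xi_l\in V_\perp$, $\theta_l\in[-3,1]$, and $L,\|\xi_l\|,|\alpha_l|=O_P(1)$. For $0<r\le\delta^6$, there are $6L+3$ steps of total amplitude at most one that take $(0,\ e_*+rse_0)$, for every $|s|\le1$, to*

$$a=r\delta^2\big(A(s)+O_P(\delta)\big),$$

$$v=(1+O_P(\delta))e_*+r\big(s+O_P(\delta)\big)e_0+r\delta^2\big(H(s)+O_P(\delta)\big).$$

*The last term lies in the span of the $\xi_l$. Throughout, $v=e_*+O_P(\delta)$.*

**Proof** Write $v=\rho e_*+ze_0+v_\perp$. We use two blocks of three steps.

The *shift* block, for $|\Delta|\le4$, is $\mathsf L(\sqrt re_*),\ \mathsf L(\sqrt r\Delta e_0),\ \mathsf L(-\sqrt re_*)$. It fixes $v_\perp$ and acts exactly by

$$z\mapsto z+r\Delta\rho+\sqrt r\Delta a,\qquad a\mapsto(1-r)a+\sqrt r\Delta z,\qquad\rho\mapsto(1-r)\rho-r\Delta z.$$

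The $l$th *copy* block is $\mathsf N(\delta),\ \mathsf L(\delta\xi_l),\ \mathsf N(-\delta+\delta^2\alpha_l)$. It fixes $\rho$.

Put $\theta_0=0$. For each $l$, shift by $\theta_{l-1}-\theta_l$ and then copy. Finally, shift by $\theta_L$. The amplitudes sum to $O_P(\delta)\le h$.

Let $\Gamma=1+5\sum_l(\|\xi_l\|+|\alpha_l|)$. We show inductively that before each block,

$$|z|\le5r,\qquad|\rho-1|\le\delta^3,\qquad|a|,\ \|v_\perp\|\le\Gamma r\delta^2.\tag{5}$$

Under (5), and since $\sqrt r\le\delta^3$, a shift adds $r\Delta+O(r\delta^3)$ to $z$, $O(r\delta^3)$ to $a$, and $O(r)$ to $\rho$.

In a copy block, the first step adds $\delta z_+$ to $a$ and $O_P(r\delta^3)$ to $z$. The second adds $\delta^2z_+\xi_l+O_P(r\delta^3)$ to $v_\perp$ and $O_P(r\delta^3)$ to $a$. The third adds $(-\delta+\delta^2\alpha_l)z_++O_P(r\delta^3)$ to $a$ and $O_P(r\delta^2)$ to $z$. The net changes of $a$ and $v_\perp$ are therefore $\delta^2z_+\alpha_l$ and $\delta^2z_+\xi_l$, up to $O_P(r\delta^3)$.

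Summing over the earlier blocks gives $z=r(s-\theta_l)+O_P(r\delta^2)$ at the $l$th copy. It also gives $\rho=1+O_P(r)$ and accumulated errors $O_P(r\delta^3)$ in $a$ and $v_\perp$. For large $C_1$ this preserves (5) and proves the formulas. Only multiples of the $\xi_l$ are ever added to $v_\perp$. ∎

Any continuous piecewise linear function on $[-1,1]$ has the form required in Lemma 8. Two extra knots at $-3$ and $-2$ supply its affine part.

### B.2. Proof of Lemma 3

The proof has three steps.

- We analyze an ideal program in which erasure is exact.
- We choose the three functions that it writes.
- We show that the true trajectory follows the ideal one.

By homogeneity, assume $b=\sqrt2$. To *erase* $\xi$ means to apply $\mathsf D(\xi,\delta^{60})$. In the ideal program we then set $a$ and $\xi\cdot v$ to zero.

**The ideal program.** The functions $H_1:\mathbb R\to[-1/2,1/2]$, $H_2:\mathbb R\to V_\perp$ and $A:\mathbb R\to[-1,1]$ are chosen below. They are piecewise linear, with $O(M)$ knots, slopes $O_P(1)$, and $\|H_2\|\le1$.

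*Stage 1.* Erase each vector of an orthonormal basis of $\{\iota,\nu\}^\perp$. Apply $\mathsf D(\nu,\delta^6/\sqrt2)$, and then erase $e_0$. The state becomes $(0,\ e_*+\delta^6s\nu)$.

*Stage 2.* Turn $\nu$ to $e_0$. This gives $(0,\ e_*+r_1se_0)$ with $c\delta^6\le r_1\le\delta^6$. Apply Lemma 8 with vector function $H_1\nu$ and zero scalar function. Erase $e_0$, and turn $\nu$ to $e_0$ again. The state becomes

$$(1+O_P(\delta))\,(0,\ e_*+r_2s'e_0),\qquad s'=H_1(s)+O_P(\delta),\qquad r_2\asymp\delta^8.$$

*Stage 3.* Apply Lemma 8 with $H_2$ and $A$, and then $\mathsf D(e_0,\delta^2)$. Put $r_3=r_2\delta^2$ and $Y=s'e_0+H_2(s')$. The state becomes

$$a=r_3\delta^2\big(A(s')+O_P(\delta)\big),\qquad v=(1+O_P(\delta))e_*+r_3\big(Y+O_P(\delta)\big).$$

*Stage 4.* Turn $e_*$ to $e_1$, which is allowed because $e_*\cdot e_1\in[1/4,3/4]$. Let $R$ be the matrix of this turn, so that $Re_*=\rho e_1$. Let $Q:e_*^\perp\to e_1^\perp$ be $R$ followed by orthogonal projection onto $e_1^\perp$. Its inverse is $R^{-1}$ followed by projection onto $e_*^\perp$, so $\|Q\|,\|Q^{-1}\|\le C$.

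Finish with $\mathsf D(e_1,r_3\varepsilon'/\rho)$, where $\varepsilon'=c\varepsilon$. The final state is

$$a=a_0\big(A(s')+O_P(\delta)\big),\qquad v=r_3\varepsilon'\big(e_1+QY/\varepsilon'+O_P(\delta)\big),\tag{6}$$

with $a_0\asymp\delta^{22}\varepsilon'$. The numbers $r_1,r_2,r_3,a_0$ do not depend on the neuron. The total length is $O(M+dh^{-2}\log P)$.

**Choosing the functions.** Define

$$Y_k=\varepsilon'Q^{-1}\Big(\frac{\omega_k}{e_1\cdot\omega_k}-e_1\Big)\in e_*^\perp.$$

If the constant in $\varepsilon'$ is small, then $\|Y_k\|\le1/4$. Sort the $Y_k$ by their $e_0$-coordinates, and add $l\varepsilon\varepsilon'e_0/N$ to the $l$th one. Each moves by at most $\varepsilon\varepsilon'$, and the coordinates $s_k=e_0\cdot Y_k$ are now $\varepsilon\varepsilon'/N$-separated.

Set

$$H_1=s_k\text{ on }I_k,\qquad H_2(s_k)=Y_k-s_ke_0,\qquad A(s_k)=\varsigma_k\,e_1\cdot\omega_k.$$

Extend each function by linear interpolation, and by constants beyond the outermost knots. These functions have the properties used above.

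Take $\kappa_0=a_0r_3\varepsilon'/2$. Then (6) gives $|\psi|\le C/\varepsilon$ for every address. If $s\in I_k$, then $s'=s_k+O_P(\delta)$, and

$$e_1+QY/\varepsilon'=\frac{\omega_k}{e_1\cdot\omega_k}+O(\varepsilon)+O_P(\delta).$$

Hence $\psi(x)=\varsigma_k(\omega_k\cdot\bar x)_++O(\varepsilon)$ on the unit ball.

**Transferring to the true trajectory.** We first check that $v\cdot\bar x_i\ge c$ for $1\le i\le d+1$ along the ideal trajectory, until the last damping.

- In Stage 1, before $e_0$ is erased, $b$ is fixed and $\|w\|\le b/2+2hb$.
- During that erasure, $v=e_*+\theta e_0+O(\delta)$ with $\theta\in[0,1]$, so (4) applies.
- In Stages 2 and 3, $v=e_*+O_P(\delta)$.
- During the last turn, $\|v\|\ge c$, and its direction is within $O(h)+O_P(\delta)$ of the arc from $e_*$ to $e_1$. Again (4) applies.

The last damping uses only input 1. It starts with $|a|\le e_1\cdot v$ and scales both quantities equally after each pair of steps. Thus $v\cdot\bar x_1\ge\delta^{12}$ throughout it.

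Now run the true dynamics with controls within $\delta^{60}$ of the program. In the ideal program, use the values of $\chi$ from the true trajectory. With these values fixed, each formal step fixes the origin and is Lipschitz with constant at most one plus twice its amplitude.

Any consecutive run of steps is $C$-Lipschitz. Indeed, complete damping pairs are nonexpansive, partial turns and their inverses are bounded, and each writing stage has total amplitude at most one. There are only three turns and two writing stages.

As long as the required inputs are active, a true step differs from its formal step by at most $Cn\delta^{60}$. Each ideal erasure contributes a further $C\delta^{60}$. Both $n$ and the number of steps are at most $1/\delta$, so the two trajectories differ by at most $\delta^{50}$.

This distance is below all the activation margins, so by induction the required inputs stay active. It is also small enough to be absorbed in the error terms of (6). The Lipschitz bound gives the claimed bound on the norm. ∎

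### B.3. Proof of Theorem 4

We prove the result with $C\varepsilon$ in place of $\varepsilon$ in the error and the failure probability. Rescaling $\varepsilon$ then gives the statement.

**Normal form of the target.** If $e_1\cdot\omega<0$, use the following identity, valid for $\|x\|\le1$:

$$(\omega\cdot\bar x)_+=(-\omega\cdot\bar x)_++((\omega+2\iota)\cdot\bar x)_+-2(\iota\cdot\bar x)_+.$$

All three vectors on the right have positive inner product with $e_1$. Next normalize every vector, add $\varepsilon e_1$, and normalize again, absorbing the norms into the coefficients. Finally, add a cancelling pair of neurons in direction $e_1$ to make the absolute coefficients sum to exactly 12. This gives $N\le5M$ terms with

$$\sup_{\|x\|\le1}\Big|g(x)-12\sum_{k\le N}\pi_k\varsigma_k(\omega_k\cdot\bar x)_+\Big|\le C\varepsilon,\tag{7}$$

where $\pi$ is a probability vector and $e_1\cdot\omega_k\ge\varepsilon/2$.

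**Warm-up.** We first bring the neurons into the region required by Lemma 3. Use the controls $u_i=h_0/|J|$ for $i\in J$ and $u_i=0$ otherwise. Choose $h_0\in[h/2,h]$ so that the corresponding labels are dyadic numbers with $O(\log P)$ bits. We call the dynamics with exactly these controls *nominal*. Nominal neurons are independent. We measure them in units of $\beta$.

Write $z_i=v\cdot\bar x_i$, and let $\langle\cdot\rangle$ denote the average over $i\in J$. Call a neuron *good* if $\langle z(0)_+\rangle\ge1/3$ and $\|w(0)\|\le2\sqrt d$. The first quantity has mean $1/\sqrt{2\pi}>1/3$ and is $K/\sqrt{|J|}$-Lipschitz in $w(0)$. By Gaussian concentration, a neuron is good with probability at least $1-e^{-cd}$. A good neuron has $\langle z(0)^2\rangle\le C$.

Let $\varphi=\langle\mathbf 1[z>0]\rangle$. One step adds $h_0\langle z_+\rangle$ to $a$ and $h_0a\varphi$ to $b$. Since $1/2\le\bar x_i\cdot\bar x_l\le2$, the quantities $a,b,z_i$ are nondecreasing, and

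$$b/2\le z_i-z_i(0)\le2b.$$

For a good neuron, the Cauchy–Schwarz and Markov inequalities then give

$$\varphi\ge c,\qquad1-\varphi\le\frac C{1+b},\qquad\frac13\le\langle z_+\rangle\le C(1+b).$$

It follows that $a\le C_2(1+b)$ for a large constant $C_2$. Indeed, if this holds at one step, then at the next step $a-C_2(1+b)$ is at most $h_0(1+b)(C-cC_2^2)\le0$.

Put $\bar\xi=\langle\bar x\rangle$, so that $1\le\|\bar\xi\|\le\sqrt2$. A nominal step differs from the linear map $\mathsf L(h_0\bar\xi)$ by $h_0\langle z_-\rangle\le Ch_0$ in $a$. In $v$ it differs by at most $\sqrt2h_0a(1-\varphi)\le Ch_0$.

Let $\zeta=v\cdot\bar\xi/\|\bar\xi\|$, which is initially $O(1)$. The linear map multiplies $a\pm\zeta$ by $1\pm h_0\|\bar\xi\|$ and fixes the rest of $v$. Hence $|a-\zeta|\le C$ at all times. With $\Lambda_t=(1+h_0\|\bar\xi\|)^t$, we also have

$$\Big|\frac{(a+\zeta)(t)}{\Lambda_t}-\frac{(a+\zeta)(t_1)}{\Lambda_{t_1}}\Big|\le\frac{C_3}{\Lambda_{t_1}}\qquad(t\ge t_1).$$

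Taking $t_1=0$ gives $a+\zeta\le C\Lambda_t$. Since $a(t)\ge h_0t/3$, there is a $t_1=O(1/h)$ at which $a+\zeta\ge2C_3$. Thus $a+\zeta\asymp\Lambda_t$ from then on.

Stop at the first $T_0$ with $\Lambda_{T_0}\ge d$, so that $T_0=O(h^{-1}\log d)$. The part of $v$ orthogonal to $\bar\xi$ has norm at most $2\sqrt d+C\log d$, and $\|\langle x\rangle\|\le K/\sqrt{|J|}$. Every good neuron therefore has norm $O(d)$ throughout, and at time $T_0$,

$$b\asymp d,\qquad a=b+O(\sqrt d),\qquad\|w\|=O(\sqrt d).\tag{8}$$

For large $d$, the starting conditions of Lemma 3 hold with room to spare.

**Choosing the intervals.** Let $b_j,s_j$ be the nominal bias and address at time $T_0$, and set

$$W_j=\frac{b_j^2\,\mathbf 1[j\text{ good}]}{\mathbb E\big[b_j^2\,\mathbf 1[j\text{ good}]\big]}\le C.$$

The warm-up does not change $\nu\cdot w_j$. This coordinate is a standard Gaussian independent of $(z_i(0))_{i\in J}$, and hence of $b_j$. By (8), the probability measure $I\mapsto\mathbb E[W_j\mathbf 1[s_j\in I]]$ is supported on $[-1/2,1/2]$ and has density at most $Cd$.

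Partition $[-1/2,1/2]$ into intervals $I_k^\circ$ of measure $\pi_k$. Obtain $I_k$ by removing length $P^{-3}$ from each end, and discard empty intervals.

The schedule consists of the warm-up followed by the program of Lemma 3, with labels rounded to $O(\log P)$ bits. It depends on neither $m$ nor $\beta$.

**Removing the student's feedback.** The nominal warm-up is monotone in $(a,z)$. Increasing $z_i(0)$, with the other $z_l(0)$ fixed, does not decrease any later increment. It therefore increases $z_i(t)$ by at least the same amount. Given the other coordinates in $J$, the variable $z_i(0)$ is Gaussian with standard deviation at least $\gamma$. Thus

$$\Pr[\,|z_i(t)|\le\Delta\,]\le\Delta/\gamma.$$

Take $\Delta=\varepsilon\gamma/(mdT_0)$. With probability at least $1-\varepsilon-me^{-cd}$, all neurons are good and satisfy $|z_i(t)|>\Delta$ for all $i\in J$ and $t<T_0$. Work on this event.

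As long as all true neurons have norm $O(d\beta)$, we have $|\sigma(f(x_i))-1/2|\le Cmd^2\beta^2$. While the activation patterns on $J$ agree with the nominal ones, differences grow by a factor of at most $1+Ch$ per step, and by $d^{O(1)}$ in total. In units of $\beta$, the true and nominal warm-ups thus differ by at most $mP^C\beta^2$.

The assumed bound on $\beta$, with a large enough exponent, makes this smaller than $\min\{\Delta/2,P^{-5}\}$. By induction, the patterns agree and the norm bound holds until $T_0$.

After $T_0$, feedback and rounding together stay within the tolerance of Lemma 3 as long as the norm bound holds. The lemma in turn maintains that bound. A second induction shows that the lemma applies to every neuron.

**Averaging.** For a good neuron with $s_j\in I_k^\circ$, define

$$\Psi_j(x)=W_j\varsigma_k(\omega_k\cdot\bar x)_+,$$

and set $\Psi_j=0$ otherwise. These functions are i.i.d. and uniformly bounded on the unit ball. Their mean is $\sum_k\pi_k\varsigma_k(\omega_k\cdot\bar x)_+$. Put

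$$\kappa=\kappa_0m\beta^2\,\mathbb E\big[b_j^2\mathbf 1[j\text{ good}]\big]/12.$$

Let $E$ be the set of points within $2P^{-3}$ of an endpoint of some $I_k^\circ$. Lemma 3 gives

$$\sup_{\|x\|\le1}\Big|\frac{f(x)}{12\kappa}-\frac1m\sum_j\Psi_j(x)\Big|\le C\varepsilon+\frac C{\varepsilon m}\sum_jW_j\mathbf 1[s_j\in E].$$

The last term has expectation at most $CdMP^{-3}/\varepsilon\le C\varepsilon^2$. It is therefore at most $C\varepsilon$ with probability at least $1-\varepsilon$.

The contraction inequality [12, Theorem 4.12] states that composing with 1-Lipschitz maps that fix zero increases an absolute Rademacher average by at most a factor of two. Together with symmetrization, it yields

$$\mathbb E\sup_{\|x\|\le1}\Big|\frac1m\sum_j\Psi_j(x)-\mathbb E\Psi_1(x)\Big|\le\frac Cm\,\mathbb E\Big\|\sum_j\epsilon_jW_j\omega_{k(j)}\Big\|\le\frac C{\sqrt m}.$$

Here the $\epsilon_j$ are independent signs, and $k(j)$ is the index of the interval containing $s_j$. By the bounded differences inequality, the supremum is at most $C\sqrt{\log(1/\varepsilon)/m}$ with probability at least $1-\varepsilon$. Combining these estimates with (7) proves (3).

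Finally, (3) shows that $yf(x)\le0$ implies $yg(x)\le\varepsilon_m$. This is the risk bound. ∎

### B.4. Proofs of Propositions 5 and 6

**Proposition 5.** The reflection $O=2\Pi-I$ fixes every training input. Replace the initial first-layer matrix $W$ by $WO$. This preserves its law and all activations on the training set, and it changes the trained network from $f(x)$ to $f(Ox)$. These two random functions therefore have the same law.

For (a), $O\omega=-\omega$. The disjoint events $f(\omega)>0>f(-\omega)$ and $f(-\omega)>0>f(\omega)$ are thus equally likely.

For (b), the expected risk is unchanged if the test input is replaced by $\Pi x+\epsilon(I-\Pi)x$, with an independent uniform sign $\epsilon$. The second summand is independent of $(y,\Pi x)$. The expected risk is therefore at least the Bayes risk of predicting $y$ from $\Pi x$, which is $\Phi(-\|\Pi\mu\|)$. ∎

**Proposition 6.** Random sampling gives a set $U$ of at least $2^{2cd}$ unit vectors with pairwise inner products at most $1/2$. For $S\subset U$ of size $M-1$, let

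$$g_S(x)=\frac1{2M}\Big(\sum_{\omega\in S}(\omega\cdot x-\tfrac12)_+-\tfrac14\Big)\in\mathcal G_M.$$

This function equals $1/(8M)$ on $S$ and $-1/(8M)$ on $U\setminus S$. The signs of a successful student determine $S$, so one schedule succeeds with probability above $1/2$ for at most one $S$.

There are at least $(|U|/M)^{M-1}\ge2^{cd(M-1)}$ choices of $S$. There are at most $2^{BnT+1}$ schedules of length at most $T$, and at most $(T+1)2^{Bn}$ fixed teachers. Taking logarithms and decreasing $c$ proves both claims. ∎

### B.5. Random inputs satisfy Assumption 1

Consider normalized samples from the mixture with bounded $\|\mu\|$. The case $\mu=0$ gives uniform points on the sphere. With probability $1-o(1)$, the unnormalized samples have norms $\asymp\sqrt d$ and pairwise inner products $o(d)$, and their matrix has operator norm $O(\sqrt d)$. This gives the first part of the assumption.

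For uniform $x$ and a fixed unit vector $\xi\in\mathbb R^{d+1}$, we have $\Pr[|\xi\cdot\bar x|\le t]\le Ct\sqrt d$ when $t\le1/3$. Indeed, the event is empty if the first $d$ coordinates of $\xi$ have norm below $1/2$. Otherwise we use the bound $C\sqrt d$ on the density of a coordinate of $x$.

The likelihood ratio of the mixture with respect to $\mathcal N(0,I_d)$ has second moment at most $e^{\|\mu\|^2}$. By Cauchy–Schwarz, the same event with $t=d^{-4}$ has probability $O(d^{-7/4})$ under the normalized mixture.

A union bound shows that, with probability $1-o(1)$, each row of either square matrix is at distance at least $d^{-4}$ from the span of the other rows. The squared Frobenius norm of the inverse is the sum of the inverse squares of these distances. Both smallest singular values are therefore at least $d^{-5}$. ∎
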